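\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Ntr}{N_{\mathrm{trun}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[A Short Consistency Proof for FourierSpecNet]
{A Short Consistency Proof for FourierSpecNet, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Boltzmann collision operator is a weighted convolution in Fourier space. The FourierSpecNet of Lee, Jung, Lim and Hwang replaces the weight by a learned one supported on a fixed frequency band. Their consistency proposition asserts that one such network is accurate for all bounded inputs and all resolutions. We show that this is false as stated, for every nonzero cutoff kernel, because the loss term carries frequencies outside any band. We then prove the same inequalities, with the same quantifiers, when the two constant multipliers of the loss term are left untruncated. This adds no trainable parameter. The proof takes about a page and rests on the Cauchy--Schwarz inequality, Parseval's identity and the Riemann--Lebesgue lemma. For the unmodified network we prove an estimate with the optimal power of the bandwidth.
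\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
Fast spectral solvers for the Boltzmann equation write the collision operator $Q$ as a sum of convolutions of Fourier coefficients. Lee, Jung, Lim and Hwang~\cite{LJLH} proposed learning the multipliers in these convolutions on a frequency band that does not depend on the resolution $N$. They call the resulting operator $Q^{nn}$ FourierSpecNet.

Their main theoretical result \cite[Proposition 3.1]{LJLH} asserts the following, in the notation of Section~\ref{sec:fourier}. Let $r\ge0$, and assume that the kernel modes $\hat G(l,m)$ vanish at infinity. Then each $\varepsilon>0$ admits a network such that, for all $f\in L^\infty(D_T)$ and all $N\in\N$,
\begin{multline}\label{eq:claim1}
\norm{Q(f,f)-Q^{nn}(f_N,f_N)}_2\\
\le C\bigl(\norm{f-f_N}_2+N^{-r}\norm{Q(f_N,f_N)}_{H^r}\bigr)
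+\varepsilon\norm{f}_\infty^2,
\end{multline}
and, if also $f\in H^r(D_T)$,
\begin{multline}\label{eq:claim2}
\norm{Q(f,f)-Q^{nn}(f_N,f_N)}_2\\
\le C'N^{-r}\bigl(\norm{f}_{H^r}+\norm{Q(f_N,f_N)}_{H^r}\bigr)
+\varepsilon\norm{f}_\infty^2.
\end{multline}
For a fixed kernel, $C$ and $C'$ depend only on $T$ and $\norm f_2$.

\emph{We do not prove this statement as printed, because it is false for every $r>0$.} A constant distribution with one rapid oscillation added is a counterexample: collisions damp the oscillation, whereas a band-limited network does not see it. We correct one term of the network and give a short proof of the corrected statement. The results are the following.

\begin{itemize}
\item \textbf{Short Consistency Proof}: If the two constant multipliers of the loss term are not truncated, then \eqref{eq:claim1} and \eqref{eq:claim2} hold (Proposition~\ref{prop:main}). The term containing $Q(f_N,f_N)$ can even be dropped, and $\norm f_\infty$ can be replaced by $\norm f_2$.
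\item \textbf{Necessity of a Correction}: For the architecture of~\cite{LJLH}, every network violates both inequalities when $r>0$ and $\varepsilon<\hat G(0,0)/8$ (Proposition~\ref{prop:false}).
\item \textbf{Estimate for the Original Network}: Both inequalities hold for that architecture if the last term is changed to $\varepsilon\norm f_2\norm f_{H^r}$ (Proposition~\ref{prop:band}).
\item \textbf{General Kernels}: The decay hypothesis holds for every cutoff kernel. The one condition on the kernel in Proposition~\ref{prop:main} is necessary for $C$ to be independent of $\varepsilon$. Without it, the corrected statement holds with constants depending on $\varepsilon$ (Appendix~\ref{sec:appendix}).
\end{itemize}

\subsection{Boltzmann equation}
Let $d\in\{2,3\}$, $S>0$ and $T=\frac{3+\sqrt2}{2}S$. We consider $\partial_tf=Q(f,f)$ for periodic functions on $D_T=[-T,T]^d$. The relative velocity $q$ is restricted to the ball $\Omega=\{|q|<2S\}$, which lies inside $D_T$. Given a restitution coefficient $e\in[0,1]$, set
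\[
a\coloneqq\frac{1+e}{4},\qquad z\coloneqq a(q-|q|\omega),\qquad \omega\in S^{d-1}.
\]
A particle of velocity $v$ that collides with one of velocity $v-q$ leaves with velocity $v-z$. The collision operator therefore has the weak form
\begin{equation}\label{eq:weak}
\int_{D_T}Q(f,h)\varphi\,dv
=\int_{D_T}\int_\Omega\int_{S^{d-1}}
B\,f(v)h(v-q)\bigl(\varphi(v-z)-\varphi(v)\bigr)\,d\omega\,dq\,dv,
\end{equation}
where $B=B(|q|,\hat q\cdot\omega)\ge0$ and $\hat q=q/|q|$. We define
\[
b(q)\coloneqq\mathbf 1_\Omega(q)\int_{S^{d-1}}B\,d\omega,
\qquad \nu\coloneqq\int_\Omega b(q)\,dq.
\]
Throughout, $B$ is a cutoff kernel, meaning that $\nu<\infty$. This is needed for the kernel modes to be defined.

\subsection{Related works}
The Fourier spectral method is due to Pareschi and Perthame~\cite{PP} and Pareschi and Russo~\cite{PR}; see~\cite{DP} for a survey and~\cite{HM} for inelastic collisions. The separable form behind FourierSpecNet comes from Gamba et al.~\cite{GHHH}. Deducing consistency from a bilinear $L^2$ bound is standard in this theory~\cite{PR,HQY}. More recently, Gui et al.~\cite{GHL} estimated the periodic operator through its Fourier convolution structure, and Liu~\cite[Corollary 5.3]{Liu} bounded a low-rank approximation error by weighted $\ell^1$ norms of $\hat f$.

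That the gain term is compact, unlike the loss term, is a classical discovery of Lions~\cite{Lions}. Bouchut and Desvillettes~\cite{BD} and Lu~\cite{Lu} gave direct Fourier proofs of its smoothing property, and Filbet and Mouhot~\cite{FM} treated the periodized operator. Our two lemmas are a discrete, qualitative form of the argument of~\cite{BD,Lu}. The first is a standard multiplier bound; see Tao~\cite[Lemma 3.9]{Tao}. Projecting only the gain term also has a precedent in~\cite{AGT}, as noted in~\cite{HQY}. We claim no novelty for these tools. Our contribution is the counterexample, the corrected statement and its short derivation.

The only earlier argument for \eqref{eq:claim1} known to us is that of~\cite{LJLH}. It combines a quoted spectral consistency theorem, a quadrature lemma, and a lemma on perturbations of the parameters. A separate appendix checks the decay hypothesis for variable hard spheres with rational $e$. The proof below uses none of these four steps.

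\subsection{Outline of the paper}
Section~\ref{sec:fourier} fixes the notation. Section~\ref{sec:model} describes the corrected network and contains the whole consistency proof. Section~\ref{sec:band} treats the original network, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} deals with general cutoff kernels and is not needed for Section~\ref{sec:model}.

\section{Fourier Spectral Method}\label{sec:fourier}
We write $\norm{\cdot}_p$ for the $L^p(D_T)$ norm with respect to the probability measure $(2T)^{-d}dv$. This normalization only rescales the constants in \eqref{eq:claim1} and \eqref{eq:claim2}. With $\kappa\coloneqq\pi/T$, put
\[
\hat f_k\coloneqq\frac1{(2T)^d}\int_{D_T}f(v)\E^{-i\kappa k\cdot v}\,dv,
\qquad
f_N=P_Nf\coloneqq\sum_{|k|_\infty\le N}\hat f_k\E^{i\kappa k\cdot v},
\]
and $\norm f_{H^r}^2\coloneqq\sum_k(1+|k|^2)^r|\hat f_k|^2$. Then
\begin{equation}\label{eq:basic}
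\norm{f_N}_2\le\norm f_2\le\norm f_\infty,
\qquad \norm{f-f_N}_2\le N^{-r}\norm f_{H^r}.
\end{equation}

A \emph{weight} is a bounded function $W:\Z^d\times\Z^d\to\mathbb C$. It defines a bilinear operator $Q_W$ by
\[
\widehat{Q_W(f,h)}_k\coloneqq\sum_{l+m=k}W(l,m)\hat f_l\hat h_m
\qquad(f,h\in L^2(D_T)).
\]
Testing \eqref{eq:weak} with $\varphi(v)=\E^{-i\kappa k\cdot v}$ shows that $Q$ has the weight $\hat G(l,m)+\hat g(m)$, where
\begin{equation}\label{eq:G}
\hat G(l,m)\coloneqq\int_\Omega\int_{S^{d-1}}
B\,\E^{i\kappa(l+m)\cdot z}\,\E^{-i\kappa m\cdot q}\,d\omega\,dq,
\qquad \hat g(m)\coloneqq-\hat G(-m,m).
\end{equation}
The numbers $\hat G(l,m)$ are the kernel modes of~\cite{LJLH}, and $\hat G(0,0)=-\hat g(0)=\nu$. We regard a function of $m$ alone as a weight that is constant in $l$. The gain term is $Q_{\hat G}$, and the loss term is $Q_{\hat g}(f,h)=-f\,Lh$ with $Lh(v)\coloneqq\int_\Omega b(q)h(v-q)\,dq$.

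\begin{remark*}
In~\cite{LJLH} the loss weight is written as $-\hat G(m,m)$. For $e=1$ this equals $\hat g(m)$, as one sees by exchanging $\hat q$ and $\omega$. For $e<1$ the two differ in general, and \eqref{eq:G} is the one that conserves mass. Propositions~\ref{prop:false} and~\ref{prop:L1} hold for either choice.
\end{remark*}

\section{Corrected model: FourierSpecNet with an open loss channel}\label{sec:model}

\subsection{Construction of the network}
A network with $M$ channels is an operator $Q^{nn}=Q_W$ with
\[
W(l,m)=\sum_{t=1}^M\gamma_t(l+m)\alpha_t(l)\beta_t(m).
\]
We call it \emph{band-limited} if all $\alpha_t,\beta_t,\gamma_t$ vanish outside a cube $|k|_\infty\le\Ntr$. This is the architecture of~\cite{LJLH}. Every finitely supported weight is realized by such a network: for each point $(l_0,m_0)$ of its support, take one channel with
\begin{equation}\label{eq:realize}
\alpha_t=W(l_0,m_0)\mathbf 1_{\{l_0\}},\qquad
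\beta_t=\mathbf 1_{\{m_0\}},\qquad
\gamma_t=\mathbf 1_{\{l_0+m_0\}}.
\end{equation}

A network has an \emph{open loss channel} if $\alpha_M\equiv\gamma_M\equiv1$ and all other multipliers, including $\beta_M$, vanish outside the cube. The last channel then multiplies the input by a low-frequency filter of itself. This is how the loss term enters the fast spectral method in \cite[Section 2]{LJLH}. The trainable parameters still lie in a band independent of $N$.

\subsection{Consistency of the network}

\begin{proposition}[Consistency of FourierSpecNet, corrected]\label{prop:main}
Let $e\in[0,1]$ and $b\in L^2(D_T)$, and put $\Lambda\coloneqq(2T)^d\norm b_2$. For every $\varepsilon>0$ there is a network with an open loss channel such that
\begin{equation}\label{eq:main}
\norm{Q(f,f)-Q^{nn}(f_N,f_N)}_2
\le4\Lambda\norm f_2\norm{f-f_N}_2+\varepsilon\norm f_2^2
\end{equation}
for all $f\in L^2(D_T)$ and all $N\in\N$. In particular, \eqref{eq:claim1} and \eqref{eq:claim2} hold for every $r\ge0$, with $C=C'=4\Lambda\norm f_2$.
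\end{proposition}

\begin{remark*}
For variable hard spheres, $B=c|q|^\alpha$, the hypothesis means $\alpha>-d/2$. This contains the range $\alpha>-1$ of \cite[Appendix A]{LJLH}, and $e$ need not be rational.
\end{remark*}

The idea is to measure a weight in $\ell^2$ along each set $l+m=k$, using the norm
\[
[W]\coloneqq\sup_{k\in\Z^d}\Bigl(\sum_{m\in\Z^d}|W(k-m,m)|^2\Bigr)^{1/2}.
\]
The first lemma shows that this norm controls the operator. The second allows us to truncate $\hat G$ in this norm.

\begin{lemma}\label{lem:CS}
For all $f,h\in L^2(D_T)$, we have $\norm{Q_W(f,h)}_2\le[W]\norm f_2\norm h_2$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\bigl|\widehat{Q_W(f,h)}_k\bigr|^2\le[W]^2\sum_{m}|\hat f_{k-m}|^2|\hat h_m|^2 .
\]
Sum over $k$ and apply Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $b\in L^2(D_T)$, and put $\rho_k\coloneqq\bigl(\sum_m|\hat G(k-m,m)|^2\bigr)^{1/2}$. Then $\rho_k\le\Lambda$ for all $k$, and $\rho_k\to0$ as $|k|\to\infty$.
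\end{lemma}

\begin{proof}
Since $\Omega\subset D_T$, formula \eqref{eq:G} says that
\begin{equation}\label{eq:Phi}
\hat G(k-m,m)=\int_{D_T}\Phi_k(q)\E^{-i\kappa m\cdot q}\,dq,
\qquad
\Phi_k(q)\coloneqq\mathbf 1_\Omega(q)\int_{S^{d-1}}B\,\E^{i\kappa k\cdot z}\,d\omega.
\end{equation}
Parseval's identity gives $\rho_k=(2T)^d\norm{\Phi_k}_2$. As $|\Phi_k|\le b$, we obtain $\rho_k\le\Lambda$. By dominated convergence, it remains to show that $\Phi_k\to0$ almost everywhere.

This is the Riemann--Lebesgue lemma on the sphere: for $u\in L^1(S^{d-1})$,
\[
\int_{S^{d-1}}u(\omega)\E^{-i\xi\cdot\omega}\,d\omega\to0
\qquad\text{as }|\xi|\to\infty.
\]
We apply it with $u=B(|q|,\hat q\cdot\omega)$ and $\xi=\kappa a|q|k$, at each $q\in\Omega\setminus\{0\}$ where $b(q)<\infty$. To verify it, first take $u(\omega)=\E^{i\eta\cdot\omega}$ with $\eta\in\mathbb R^d$, and let $s=|\xi-\eta|$. The integral is $2\pi J_0(s)$ for $d=2$ and $4\pi s^{-1}\sin s$ for $d=3$, and both tend to zero. These functions $u$ span a dense subspace of $L^1(S^{d-1})$ by the Stone--Weierstrass theorem, so the general case follows.
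\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:rows}, there is $K$ such that $\rho_k\le\varepsilon/2$ for $|k|_\infty>K$. The series defining the finitely many remaining $\rho_k$ converge, so there is $K'$ with
\begin{equation}\label{eq:tail}
\sum_{|m|_\infty>K'}|\hat G(k-m,m)|^2\le(\varepsilon/2)^2
\qquad\text{for }|k|_\infty\le K.
\end{equation}
Define
\[
W^+(l,m)\coloneqq\hat G(l,m)\mathbf 1_{\{|l+m|_\infty\le K,\ |m|_\infty\le K'\}},
\qquad
\beta_M(m)\coloneqq\hat g(m)\mathbf 1_{\{|m|_\infty\le K'\}}.
\]
By \eqref{eq:realize}, $Q^{nn}\coloneqq Q_{W^++\beta_M}$ is a network with an open loss channel and $\Ntr=K+K'$. The choice of $K$ and $K'$ gives $[\hat G-W^+]\le\varepsilon/2$, and \eqref{eq:tail} with $k=0$ gives $[\hat g-\beta_M]\le\varepsilon/2$. Thus the weight of $Q-Q^{nn}$ has norm at most $\varepsilon$. The weight of $Q$ has norm at most $\sup_k\rho_k+\rho_0\le2\Lambda$. Applying Lemma~\ref{lem:CS} to each term on the right of
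\begin{multline}\label{eq:split}
Q(f,f)-Q^{nn}(f_N,f_N)\\
=Q(f-f_N,f)+Q(f_N,f-f_N)+(Q-Q^{nn})(f_N,f_N)
\end{multline}
yields \eqref{eq:main}. The last assertion follows from \eqref{eq:basic}.
\end{proof}

\begin{remark*}
A Galerkin solver returns $P_NQ^{nn}(f_N,f_N)$. For this output, the last term of \eqref{eq:split} is projected by $P_N$, and the term $(I-P_N)Q(f_N,f_N)$ is added. The latter has norm at most $N^{-r}\norm{Q(f_N,f_N)}_{H^r}$. Hence \eqref{eq:claim1} and \eqref{eq:claim2} still hold, with $C=C'=\max\{1,4\Lambda\norm f_2\}$.
\end{remark*}

\section{Results for the Band-Limited Network}\label{sec:band}
We now return to the architecture of~\cite{LJLH}. For $r=0$ and $b\in L^2(D_T)$, the zero network already satisfies \eqref{eq:claim1} and \eqref{eq:claim2}, by \eqref{eq:split}. We therefore take $r>0$.

\subsection{Bounded inputs case}

\begin{proposition}[Failure of the printed statement]\label{prop:false}
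Suppose that $\hat G$ vanishes at infinity, $r>0$ and $0<\varepsilon<\nu/8$. For every band-limited network there is a nonnegative trigonometric polynomial $f$ for which \eqref{eq:claim1} and \eqref{eq:claim2} fail for all large $N$, whatever the constants $C$ and $C'$.
\end{proposition}

By Lemma~\ref{lem:decay}, this applies to every nonzero cutoff kernel, including elastic Maxwellian molecules and hard spheres.

\begin{proof}
For $j\in\Z^d\setminus\{0\}$, let $f(v)=1+\cos(\kappa j\cdot v)$, so that $\norm f_\infty=2$. Only the pairs $(l,m)=(j,0)$ and $(0,j)$ contribute to the $j$-th coefficient of $Q(f,f)$. It equals
\[
c_j=\tfrac12\bigl(\hat G(j,0)+\hat g(0)+\hat G(0,j)+\hat g(j)\bigr),
\]
which tends to $\hat g(0)/2=-\nu/2$ as $|j|\to\infty$. Fix $j$ with $|j|_\infty>\Ntr$ and $|c_j|>4\varepsilon$. The $j$-th coefficient of the network output is zero, since every $\gamma_t(j)$ vanishes. Hence the left sides of \eqref{eq:claim1} and \eqref{eq:claim2} are at least $|c_j|$ for every $N$. For $N\ge|j|_\infty$ we have $f_N=f$, and $Q(f,f)$ is a fixed trigonometric polynomial. Both right sides therefore tend to $4\varepsilon$ as $N\to\infty$.
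\end{proof}

\begin{remark*}
The argument of~\cite{LJLH} breaks at two points in the proof of its Lemma 3.2. It truncates $\alpha_M$ and $\gamma_M$, but still takes the weight of that channel to be $\beta_M(m)$ for every $l$. It also uses $\norm{\hat f}_{\ell^1}\lesssim\norm f_\infty$, which fails for any bounded function with a jump.
\end{remark*}

\begin{remark*}
Requiring $f$ to be supported in $|v|\le S$ does not rescue the statement. Let $\phi$ be smooth, with $0\le\phi\le1$, and positive in $D_T$ exactly where $|v|<S$. Put $f=\phi\,(1+\cos(\kappa j\cdot v))$ and let $|j|\to\infty$. The $j$-th coefficient of the gain term has modulus at most $\sup_m|\hat G(j-m,m)|\norm f_2^2$, which tends to zero. Weakly in $L^2$, we have $f\rightharpoonup\phi$ and $f\E^{-i\kappa j\cdot v}\rightharpoonup\phi/2$. Since $\hat g$ vanishes at infinity, $L$ is compact, so $Lf\to L\phi$ strongly. Thus the $j$-th coefficient of $Q(f,f)$ tends to $-\frac12\norm{\phi L\phi}_1$. This is nonzero because $\int\phi(v)\phi(v-q)\,dv>0$ for $q\in\Omega$. For fixed $j$, the rapid decay of $\hat f$ keeps $\norm{Q(f_N,f_N)}_{H^r}$ bounded in $N$. Both inequalities thus fail as before when $\varepsilon<\norm{\phi L\phi}_1/8$.
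\end{remark*}

\subsection{Sobolev inputs case}

\begin{proposition}\label{prop:band}
Let $b\in L^2(D_T)$, $r>0$ and $K\in\N$. There is a band-limited network with $\Ntr=2K$ such that, for all $f\in H^r(D_T)$ and $N\in\N$,
\[
\norm{Q(f,f)-Q^{nn}(f_N,f_N)}_2
\le4\Lambda\norm f_2\bigl(\norm{f-f_N}_2+K^{-r}\norm f_{H^r}\bigr).
\]
If $4\Lambda K^{-r}\le\varepsilon$, then \eqref{eq:claim1} and \eqref{eq:claim2} hold with last term $\varepsilon\norm f_2\norm f_{H^r}$.
\end{proposition}

\begin{proof}
Restrict the weight of $Q$ to $|l|_\infty,|m|_\infty\le K$, and realize it by \eqref{eq:realize}. Then $Q^{nn}(f_N,f_N)=Q(f_n,f_n)$ with $n=\min\{N,K\}$. The error is $Q(f-f_n,f)+Q(f_n,f-f_n)$, whose norm is at most $4\Lambda\norm f_2\norm{f-f_n}_2$. Now use \eqref{eq:basic}.
\end{proof}

For $\nu>0$, no band-limited network improves on the order $\Ntr^{-r}$. Indeed, take $|j|_\infty=\Ntr+1$ and $N\ge|j|_\infty$ in the proof of Proposition~\ref{prop:false}. For large $\Ntr$ the error is at least $\nu/4$, while $f_N=f$ and $\norm f_2\norm f_{H^r}=O(\Ntr^r)$.

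\section{Conclusion}\label{sec:conclusion}
The gain term can be approximated uniformly on a fixed frequency band, and so can the factor $Lf$ of the loss term. The other factor of the loss term, $f$ itself, cannot. This is why the consistency statement of~\cite{LJLH} fails, and why leaving that factor untruncated restores it. The counterexample does not conflict with the experiments of~\cite{LJLH}, whose smooth inputs are of the kind covered by Proposition~\ref{prop:band}. As in~\cite{LJLH}, the results concern the existence of good parameters. Whether training finds them is a separate question.

\appendix
\section{Decay of the kernel modes and general cutoff kernels}\label{sec:appendix}
Here we assume only $b\in L^1(D_T)$ and $e\in[0,1]$.

\begin{lemma}[Decay of the kernel modes]\label{lem:decay}
We have $\hat G(l,m)\to0$ as $|l|+|m|\to\infty$.
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem:rows} still gives $|\Phi_k|\le b$ and $\Phi_k\to0$ almost everywhere. By \eqref{eq:Phi}, $\sup_m|\hat G(k-m,m)|\le(2T)^d\norm{\Phi_k}_1\to0$ as $|k|\to\infty$. For each fixed $k$, the ordinary Riemann--Lebesgue lemma gives $\hat G(k-m,m)\to0$ as $|m|\to\infty$.
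\end{proof}

\begin{proposition}\label{prop:L1}
Let $\hat g(m)$ be either $-\hat G(-m,m)$ or $-\hat G(m,m)$, and let $Q=Q_{\hat G+\hat g}$. For every $\varepsilon>0$ there are a network with an open loss channel and a constant $C_\varepsilon$ such that, for all $f\in L^\infty(D_T)$ and $N\in\N$,
\[
\norm{Q(f,f)-Q^{nn}(f_N,f_N)}_2
\le C_\varepsilon\norm f_2\norm{f-f_N}_2+\varepsilon\norm f_\infty^2.
\]
\end{proposition}

\begin{proof}
Let $\hat G_n$ be the kernel modes of $B\mathbf 1_{\{b\le n\}}$, let $\hat g_n=\hat g\mathbf 1_{\{|m|_\infty\le n\}}$, and put $Q'=Q_{\hat G_n+\hat g_n}$. Comparing Fourier coefficients shows that
\[
Q_{\hat G-\hat G_n}(f,f)(v)=\int_{\{b>n\}}\int_{S^{d-1}}B\,f(v+z)f(v+z-q)\,d\omega\,dq.
\]
Also, $Q_{\hat g-\hat g_n}(f,f)$ is the product of $f$ and the function with coefficients $(\hat g-\hat g_n)\hat f$. Hence
\[
\norm{(Q-Q')(f,f)}_2
\le\Bigl(\int_{\{b>n\}}b\,dq+\sup_{|m|_\infty>n}|\hat g(m)|\Bigr)\norm f_\infty^2.
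\]
By Lemma~\ref{lem:decay}, we can fix $n$ so that the bracket is at most $\varepsilon/2$. Since $b\mathbf 1_{\{b\le n\}}$ is bounded, the proof of Proposition~\ref{prop:main} gives $[\hat G_n]<\infty$ and a finitely supported $W^+$ with $[\hat G_n-W^+]\le\varepsilon/2$. Take $Q^{nn}=Q_{W^++\hat g_n}$, and apply Lemma~\ref{lem:CS} to \eqref{eq:split} with $Q'$ in place of $Q$. The claim follows with $C_\varepsilon=2[\hat G_n+\hat g_n]$.
\end{proof}

The last result shows that the hypothesis of Proposition~\ref{prop:main} excludes no kernel for which its conclusion could hold.

\begin{proposition}\label{prop:necessary}
Let $Q$ be given by \eqref{eq:weak}. Suppose that for each $\varepsilon>0$ some network satisfies \eqref{eq:claim1} for all real $f\in L^\infty(D_T)$ and all $N\in\N$, with $C=C(\norm f_2)$ independent of $\varepsilon$. Then $b\in L^2(D_T)$.
\end{proposition}

\begin{proof}
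Let $V$ be the space of trigonometric polynomials $f$ with $P_1f=0$. Taking $N=1$ and letting $\varepsilon\to0$ gives $\norm{Q(f,f)}_2\le C(1)$ for real $f\in V$ with $\norm f_2=1$. By polarization, and by separating real and imaginary parts, there is $C_1$ such that
\[
\norm{Q(f,h)+Q(h,f)}_2\le C_1\norm f_2\norm h_2\qquad(f,h\in V).
\]
Fix $h\in V$ and any trigonometric polynomial $u$. Take $f=u\E^{i\kappa j\cdot v}$, which lies in $V$ for large $|j|$. Apart from $-fLh$, the sum $Q(f,h)+Q(h,f)$ consists of a fixed number of Fourier terms, whose weights tend to zero as $|j|\to\infty$ by Lemma~\ref{lem:decay}. Hence $\norm{uLh}_2\le C_1\norm u_2\norm h_2$. As $u$ is arbitrary, $\norm{Lh}_\infty\le C_1\norm h_2$. Evaluation at $v=0$ gives $|\sum_m\hat g(m)\hat h_m|\le C_1\norm h_2$ for all $h\in V$, so $\hat g\in\ell^2(\Z^d)$. Since $\hat g(m)=-(2T)^d\hat b_m$, we conclude that $b\in L^2(D_T)$.
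\end{proof}

\end{document}
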